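# 1 THE REMAINDER IN WEYL'S LAW FOR ELLIPTIC EIGENPROBLEMS WITH MEASURABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## 1.1 INTRODUCTION

The distribution of the eigenvalues of a self-adjoint elliptic operator has been a central topic of spectral theory since the work of Weyl. Consider the Dirichlet problem
$$-\operatorname{div}(a\nabla u)+cu=\lambda bu\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$
on a bounded Lipschitz domain in $\mathbb R^n$. The coefficients are bounded and measurable, $a$ is symmetric and uniformly elliptic, and $c\ge0$. Let $N(\mu)$ be the number of eigenvalues in $(0,\mu)$. Birman and Solomyak, 1972 proved that $\mu^{-n/2}N(\mu)$ converges to Weyl's constant, even when $b$ changes sign. Rates of convergence are known under smoothness hypotheses; see Métivier, 1977, Zielinski, 1998 and Bronstein and Ivrii, 2003. Without such hypotheses, nothing seems to have been known about how the limit is approached. Colin de Verdière, 1987 showed that finitely many eigenvalues of a closed manifold of dimension at least three may be prescribed. One might expect rough coefficients to allow any behavior that is consistent with Weyl's law.

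Here we show that there is a further law. Suppose $b$ is bounded below by a positive constant. Let $V(\mu)$ be Weyl's constant for the medium obtained by homogenizing the coefficients on cubes of side about $\mu^{-1/2}$. We prove that
$$\operatorname{Var}V+\int_1^\infty\bigl|\mu^{-n/2}N(\mu)-V(\mu)\bigr|^2\,\frac{d\mu}{\mu}\le C, \tag{1.2}$$
where Var is the total variation and $C$ depends only on $\Omega$ and the bounds on the coefficients. Conversely, when $n\ge2$, every function of bounded variation with a positive limit occurs as $V$, up to an integrable error. Thus for $n\ge 2$ the possible functions $\mu^{-n/2}N(\mu)$ are completely determined modulo $L^2(d\mu/\mu)$. When $b$ vanishes or changes sign, and $n\ge2$, we prove (1.2) with the exponent 4 in place of 2.

Our sharpest estimate concerns the unconstrained functional of Auchmuty, 2001,
$$\mathcal G(u;\mu)=\frac12\int_\Omega\bigl[a\nabla u\cdot\nabla u+(c-\mu b)u^2\bigr]+\frac14\Bigl(\int_\Omega bu^2\Bigr)^2. \tag{1.3}$$
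Its Morse index at $0$ is $N(\mu)$. Its nonzero critical values are the numbers $-\frac14(\mu-\lambda_k)^2$ with $0<\lambda_k<\mu$. For the Dirichlet Laplacian, the sum of these values divided by $\mu^{2+n/2}$ is monotone in $\mu$. This is a form of H. C. Yang's inequality; see Harrell and Stubbe, 1997 and Harrell and Hermi, 2008. We show that this normalized sum has bounded variation for all measurable coefficients with $b$ bounded below by a positive constant. It follows that $k^{2/n}(1+\sin(\log k)/\log k)$ is never the spectrum of such a problem, although it obeys Weyl's law.

Several of our tools are borrowed. The effective matrix of a cube, its subadditivity and the multiscale Poincaré inequality come from Dal Maso and Modica, 1986 and Armstrong, Kuusi and Mourrat, 2019. Our commutator identity is related to those of Harrell and Stubbe, and the second-order expansion of traces follows an idea of Koplienko, 1984. The examples use neutral inclusions in the manner of Hashin and Shtrikman, 1962. The new point is that, for sufficiently smooth sums over the spectrum, the error is *quadratic* in the local change of the effective coefficients. These quadratic errors are summable over all scales, with no regularity assumption.

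Section 1.2 reduces (1.1) to a periodic problem and section 1.3 describes the effective coefficients. Smooth coefficients are treated in section 1.4 and are compared with rough ones in section 1.5. The main theorems are proved in section 1.6 for positive weights and in section 1.7 for indefinite ones. Section 1.8 gives the converse.

## 1.2 THE EIGENPROBLEM AND ITS PERIODIC EXTENSION

Let $\kappa\ge1$. The following two conditions are assumed throughout.

**(H1):** $a$ is a real, symmetric, measurable matrix field with $\kappa^{-1}I\le a\le\kappa I$.

**(H2):** $b$ and $c$ are real and measurable, with $|b|\le\kappa$ and $0\le c\le\kappa$.

Some results also require

**(H3):** $b\ge\kappa^{-1}$.

The letter $C$ and the symbol $O$ involve constants depending only on $\Omega$, $\kappa$ and, where relevant, the order of a derivative.

Problem (1.1) is understood weakly. Its positive eigenvalues, repeated by multiplicity, are $\lambda_1\le\lambda_2\le\cdots$. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. The form $\int bu^2$ is compact relative to $\int a\nabla u\cdot\nabla u+cu^2$. So, by the spectral theorem, $N(\mu)$ is the index of the quadratic part of (1.3), whatever the sign of $b$.

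After a translation and a dilation we may assume $\overline\Omega\subset Y=(0,1)^n$. Put $a=I$, $b=1$ and $c=0$ on $\Omega'=Y\setminus\overline\Omega$, and extend the coefficients periodically. For $\theta\in[0,2\pi)^n$, let $H^1_\theta$ consist of the complex $H^1_{loc}$ functions with $u(x+z)=e^{i\theta\cdot z}u(x)$ for $z\in\mathbb Z^n$. Define $\mathcal N(\mu,t)$ to be the mean over $\theta$ of the index on $H^1_\theta$ of
$$\int_Y a\nabla u\cdot\nabla\bar u-(\mu b+t)|u|^2. \tag{1.4}$$
Let $\omega$ be $(2\pi)^{-n}$ times the volume of the unit ball.

**Lemma 1.2.1** *For $\mu\ge1$ one has $\mathcal N(\mu,0)\le C\mu^{n/2}$ and*
$$\mathcal N(\mu,-C\mu^{1/2})-C\mu^{\frac n2-\frac14}\le N(\mu)+\omega|\Omega'|\mu^{\frac n2}\le\mathcal N(\mu,0)+C\mu^{\frac n2-\frac14}. \tag{1.5}$$

PROOF: Take a grid whose mesh is a small multiple of $\mu^{-1/2}$. By Poincaré's inequality, the form (1.4) with $t=0$ is nonnegative on functions having mean zero on every cube. This gives the first bound. Put $\rho=\mu^{-1/4}$ and $\Sigma=\partial\Omega\cup\partial Y$. The same argument shows that the index on functions supported within distance $\rho$ of $\Sigma$ is at most $C\rho\mu^{n/2}$.

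Dirichlet–Neumann bracketing with cubes of side $\rho$ shows that the Dirichlet Laplacian on $\Omega'$ has $\omega|\Omega'|\mu^{n/2}+O(\rho\mu^{n/2})$ eigenvalues below $\mu$. Since $H_0^1(\Omega)\oplus H^1_0(\Omega')\subset H^1_\theta$ and $c\ge0$, the right inequality in (1.5) follows.

Choose periodic Lipschitz functions with $\chi_1^2+\chi_2^2=1$ and $|\nabla\chi_i|\le C/\rho$, such that $\chi_1$ vanishes near $\Sigma$ and $\chi_2$ is supported within $\rho$ of $\Sigma$. Then
$$\int a\nabla u\cdot\nabla\bar u+C\mu^{1/2}|u|^2\ \ge\ \sum_{i=1}^2\int a\nabla(\chi_iu)\cdot\nabla(\chi_i\bar u)+\int c|\chi_1u|^2 .$$
Adding the indices for $\Omega$, $\Omega'$ and the layer around $\Sigma$ gives the left inequality. □

## 1.3 EFFECTIVE COEFFICIENTS ON CUBES

For a cube $Q$, let $b_Q$ be the mean of $b$ over $Q$, and define the symmetric matrix $a_Q$ by
$$a_Qp\cdot p=\min_{v\in H_0^1(Q)}\frac1{|Q|}\int_Qa(p+\nabla v)\cdot(p+\nabla v). \tag{1.6}$$
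Let $\phi^\alpha$ be the minimizer when $p$ is the coordinate vector $e_\alpha$, and let $G$ be the matrix with columns $e_\alpha+\nabla\phi^\alpha$. The columns of $aG$ are divergence free in $Q$, and
$$|Q|\,a_Q=\int_QG^TaG=\int_QaG,\qquad\kappa^{-1}I\le a_Q\le\kappa I,\qquad\int_Q|G|^2\le C|Q|. \tag{1.7}$$

Let $Q_j(x)$ be the cube with center $x$ and side $2^{-j}$. Define
$$W(a,b)=\omega\,b_+^{n/2}(\det a)^{-1/2},\qquad V_j=\int_\Omega W\bigl(a_{Q_j(x)},b_{Q_j(x)}\bigr)\,dx, \tag{1.8}$$
and put $V(\mu)=V_j$ for $4^{j-1}\le\mu<4^j$ and $j\ge1$.

For $\tau\in Y$ and $i\ge0$, the cubes of *generation* $i$ are those of the grid of mesh $2^{-i}$ with a vertex at $\tau$. Carrying out the construction above on each of them gives periodic fields $\phi_i$, $G_i$ and $X_i=(a_i,b_i)$. Averaging over $\tau$, one finds
$$\int_Y\!\int_YW(X_j)\,dx\,d\tau=V_j+\omega|\Omega'|+O(2^{-j}). \tag{1.9}$$
Let $P_i$ denote averaging over the cubes of generation $i$, and put
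$$d_i(\tau)=\int_Y|G_{i+1}-G_i|^2+|X_{i+1}-X_i|^2 .$$

**Theorem 1.3.1** *With these definitions,*

*(i) $\sum_id_i(\tau)\le C$ for every $\tau$, and*

*(ii) if either (H3) holds or $n\ge2$, then $\sum_j|V_{j+1}-V_j|\le C$.*

PROOF: (i) On each cube $Q$ of generation $i$, the function $\phi_{i+1}-\phi_i$ lies in $H^1_0(Q)$. Hence
$$D_i:=P_ia_{i+1}-a_i=P_i\bigl[(G_{i+1}-G_i)^Ta(G_{i+1}-G_i)\bigr]\ge0 .$$
The series $\sum\int\operatorname{tr}D_i$ telescopes. This bounds both $\sum\int|D_i|$ and $\sum\int|G_{i+1}-G_i|^2$. Since $P_ib_{i+1}=b_i$,
$$\int|X_{i+1}-X_i|^2=\int|X_{i+1}|^2-\int|X_i|^2-2\int a_i:D_i,$$
and (i) follows.

(ii) Let $\Phi$ be convex and Lipschitz on the compact convex set of permitted values of $(a,b)$. By Jensen's inequality, $\int\Phi(X_{i+1})\ge\int\Phi(X_i)-C\int|D_i|$. The bounded sequence $\int\Phi(X_i)$ therefore has variation at most $C$.

Now $W$ is a difference of two such functions. Under (H3) this is because $W$ is smooth. When $n\ge2$, $W$ is a product $fg$ of nonnegative, convex, Lipschitz functions, and $2fg=(f+g)^2-(f^2+g^2)$. Now use (1.9). □

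The error at scale $2^{-j}$ will be measured by
$$\varepsilon_j(\tau)=\sum_{s\ge0}2^{-s}d_{j+s}(\tau)+\sum_{e\in\{0,1\}^n}d_{j-1}(\tau+2^{-j}e).$$
Each $d_i$ is periodic in $\tau$. So the means $\bar\varepsilon_j$ over $\tau$ satisfy
$$\sum_{j\ge1}\bar\varepsilon_j\le C. \tag{1.10}$$

**From here to the end of section 1.5, $j\ge1$ and $\tau$ are fixed and space is dilated by $L=2^j$.** The cubes of generation $j$ become unit cubes. We write $\phi,G,X$ for the dilated fields, with $\phi$ scaled so that $G=I+\nabla\phi$. Integrals, sums over cubes and the $L^2$ norm $\|\cdot\|$ refer to one period cell, of side $L$. Put
$$E=L^n\varepsilon_j(\tau).$$

For each vertex $z$ of the unit grid, let $U_z$ be the open cube of side 2 centered at $z$. For a periodic distribution $F$, put $\|F\|_*^2=\sum_z\|F\|^2_{H^{-1}(U_z)}$. Fix an even, nonnegative, smooth mollifier $\eta$ supported in $|x|<1/2$, and let $\tilde X=(\tilde a,\tilde b)=\eta*X$.

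**Lemma 1.3.2** *(i) $\|\phi\|^2+\|X-\tilde X\|^2\le CE$, and for each $l\ge1$,*
$$|\nabla^l\tilde X|\le C,\qquad\|\nabla^l\tilde X\|^2\le CE. \tag{1.11}$$

*(ii) $\|\operatorname{div}(aG-\tilde a)\|_*^2\le CE$, the divergence being taken column by column.*

*(iii) Let $F$ be an entry of $X-\tilde X$, $aG-\tilde a$ or $b-\tilde b$. Then $\|F\|_*^2\le CE$, and $|\int F\psi|\le CE^{1/2}\|\nabla\psi\|$ for every periodic $\psi\in H^1$.*

PROOF: Each $U_z$ is a cube of generation $j-1$ for one of the grids with vertex $\tau+2^{-j}e$. These grids all have the same cubes of generation $j$. On $U_z$, the corresponding $X_{j-1}$ is constant and $aG_{j-1}$ is divergence free. Therefore
$$\sum_z(\operatorname{osc}_{U_z}X)^2+\|\operatorname{div}(aG)\|_*^2\le CE .$$
Every ball of radius $1/2$ lies in some $U_z$. This gives the bound on $X-\tilde X$, (1.11) and (ii). It also gives (iii) for $X-\tilde X$, because
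$$\int(X-\tilde X)\psi=\frac12\iint\eta(x-y)\,(X(x)-X(y))\,(\psi(x)-\psi(y)).$$

Put $\delta_s=(L^nd_{j+s})^{1/2}$, so that $\sum2^{-s}\delta_s\le CE^{1/2}$. We have $\phi=\sum_{s\ge0}(\phi_{j+s}-\phi_{j+s+1})$. By Poincaré's inequality the $s$-th term has norm at most $C2^{-s}\delta_s$. This completes (i).

Finally let $F$ be an entry of $aG-a_j$ or of $b-b_j$. By (1.7), $P_jF=0$ and
$$P_{j+s}(aG-a_j)=P_{j+s}\bigl[a(G_j-G_{j+s})\bigr]+a_{j+s}-a_j .$$
So in both cases $\|P_{j+s}F\|\le C\sum_{t<s}\delta_t$. Let $U$ be the period cell or one of the $U_z$. Expanding $\psi$ in the differences $(P_{j+s}-P_{j+s-1})\psi$ and using Poincaré's inequality gives
$$\Bigl|\int_UF\psi\Bigr|\le C\sum_{s\ge1}2^{-s}\|P_{j+s}F\|_{L^2(U)}\,\|\nabla\psi\|_{L^2(U)} .$$
Both bounds in (iii) follow for these $F$. Adding $X-\tilde X$ finishes the proof. □

## 1.4 TRACES FOR SLOWLY VARYING COEFFICIENTS

Two choices of a weight $m$ and a potential $q$ will be needed.

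**(P):** (H3) holds, $m=b$ and $q=0$.

**(I):** $m=1$ and $q=\kappa-sb$, where $s\in[1/4,1]$.

Define $\tilde m,\tilde q$ in the same way from $\tilde b$. Let
$$H=m^{-1}(-\operatorname{div}a\nabla+q),\qquad\tilde H=\tilde m^{-1}(-\operatorname{div}\tilde a\nabla+\tilde q)$$
be the nonnegative self-adjoint operators in $L^2(m)$ and $L^2(\tilde m)$ whose form domain is the dilated space $H^1_\theta$. All estimates will be uniform in $j,\tau,s$ and $\theta$.

Let $(\nu_k,u_k)$ be orthonormal eigenpairs of $\tilde H$. The functions $v_k=\tilde m^{1/2}u_k$ are orthonormal eigenfunctions in $L^2$ of
$$K=-\operatorname{div}g\nabla+p,\qquad p=\tilde q/\tilde m+\operatorname{div}(g\nabla\ell)+g\nabla\ell\cdot\nabla\ell, \tag{1.12}$$
where $g=\tilde a/\tilde m$ and $\ell=\frac12\log\tilde m$. Let $\Lambda\ge\kappa+1$ be a constant depending only on $\kappa$. It will be fixed in section 1.5.

**Lemma 1.4.1** *The following hold for the $u_k$ and also for the $v_k$. Here $Q$ denotes a unit cube.*

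*(i) For each $l$, $\sum_{\nu_k\le\Lambda}\|u_k\|^2_{C^l(Q)}\le C$. Also $\sum_Q\|u\|^2_{C^l(Q)}\le C\|u\|^2$ for $u$ in the span of these $u_k$.*

*(ii) Let $f$ be 1-Lipschitz and vanish on $[\Lambda,\infty)$. For multi-indices $\alpha,\beta$, the function $\rho=\sum_kf(\nu_k)\,\partial^\alpha u_k\,\partial^\beta\bar u_k$ satisfies $\sum_Q\|\nabla\rho\|^2_{L^\infty(Q)}\le CE$.*

PROOF: By (1.11) and the product rule, it suffices to treat the $v_k$.

(i) Summing interior elliptic estimates over unit cubes gives $\|v\|_{H^{2r}}\le C\|(1+K)^rv\|$ for each integer $r\ge 0$. Sobolev's inequality now yields the second assertion. In particular, $v\mapsto\partial^\alpha v(x)$ is a bounded functional on the span, so $\sum_{\nu_k\le\Lambda}|\partial^\alpha v_k(x)|^2\le C$. Integrate this over $Q$ and apply Sobolev's inequality again.

(ii) Let $\partial$ be a first-order partial derivative. The entries of $T=[\partial,f(K)]$ in the basis $v_k$ are those of $[\partial,K]$ multiplied by difference quotients of $f$. They vanish unless one of the two eigenvalues is at most $\Lambda$. Hence, in the Hilbert–Schmidt norm,
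$$\|(1+K)^rT(1+K)^r\|_{HS}^2\le C\sum_{\nu_k\le\Lambda}\|(1+K)^r[\partial,K]v_k\|^2\le CE .$$
The last step uses (i) and (1.11), since every term in $(1+K)^r[\partial,K]$ has a derivative of $\tilde X$ as a factor.

Thus each derivative of the kernel of $T$ has squared $L^2$ norm at most $CE$. This kernel is $(\partial_x+\partial_y)\gamma$, where $\gamma$ is the kernel of $f(K)$. Applying $\partial_x^\alpha\partial_y^\beta$ and putting $y=x$ gives $\partial\rho$. Now use Sobolev's inequality on each $Q\times Q$. □

Write $\langle\cdot\rangle_\theta$ for the mean over $\theta$, and put $I(f)=\frac n2\int_0^\infty f(t)t^{n/2-1}dt$.

**Theorem 1.4.2** *In case (P), every smooth $f$ supported in $[1/16,1]$ satisfies*
$$\Bigl|\langle\operatorname{Tr}f(\tilde H)\rangle_\theta-I(f)\int W(X)\Bigr|\le CE\,\|f''\|_\infty .$$

PROOF: Let $\|f''\|_\infty\le1$, and suppose first that $I(f)=0$. Then
$$F(t)=\tfrac12t^{-n/2}\int_0^tf(r)r^{n/2-1}dr$$
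is supported in $[1/16,1]$, and satisfies $nF+2tF'=f$ and $|F'''|\le C$.

Put $D=-i\nabla$ and $\vartheta=\theta/L$. Conjugation by $e^{i\vartheta\cdot x}$ turns $K$ into an operator on periodic functions, with $D+\vartheta$ in place of $D$. This is an analytic family with compact resolvent. Its derivative in $\vartheta_\alpha$ corresponds to $B_\alpha=\sum_\beta(g_{\alpha\beta}D_\beta+D_\beta g_{\alpha\beta})$.

The function $\operatorname{Tr}F(K)D_\alpha$ is smooth and periodic in $\theta$, so its derivatives have mean zero. The standard formula for the derivative of $F(K)$ then gives
$$0=\Bigl\langle n\operatorname{Tr}F(K)+\sum_{\alpha,k,l}\frac{F(\nu_k)-F(\nu_l)}{\nu_k-\nu_l}\,(B_\alpha v_l,v_k)(D_\alpha v_k,v_l)\Bigr\rangle_\theta, \tag{1.13}$$
where the quotient means $F'(\nu_k)$ when $\nu_k=\nu_l$.

The quotient differs from $\frac12(F'(\nu_k)+F'(\nu_l))$ by at most $C|\nu_k-\nu_l|^2$, and both vanish when $\nu_k,\nu_l\ge1$. Making this replacement changes the sum by at most
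$$C\sum_\alpha\sum_{\nu_k\le1}\|[K,B_\alpha]v_k\|\,\|[K,D_\alpha]v_k\|\le CE,$$
because every term in either commutator contains a derivative of $\tilde X$. The new sum is $\sum_{\alpha,k}F'(\nu_k)\operatorname{Re}(B_\alpha v_k,D_\alpha v_k)$. With $\rho=\sum F'(\nu_k)|v_k|^2$, formula (1.12) shows that it equals
$$2\sum_k\nu_kF'(\nu_k)+\int\bigl(\tfrac12\operatorname{div}g+2g\nabla\ell\bigr)\cdot\nabla\rho-2\int\rho\,g\nabla\ell\cdot\nabla\ell .$$
Both integrals are $O(E)$ by lemma 1.4.1. So (1.13) gives $\langle\operatorname{Tr}f(\tilde H)\rangle_\theta=O(E)$.

This argument used only ellipticity and (1.11). For each integer $r\ge0$, it therefore applies to $\tilde X(2^{-r}x)$, with period $2^rL$ and with $2^{r(n-2)}E$ in place of $E$. Hence
$$2^{-rn}\langle\operatorname{Tr}f(4^{-r}\tilde H)\rangle_\theta=O(4^{-r}E)\qquad\text{when }I(f)=0. \tag{1.14}$$

Fix a smooth $f_0$ supported in $[1/4,1]$ with $I(f_0)=1$, and put $A_r=2^{-rn}\langle\operatorname{Tr}f_0(4^{-r}\tilde H)\rangle_\theta$. Applying (1.14) to $f_0(t)-2^nf_0(4t)$ gives $|A_{r+1}-A_r|\le C4^{-r}E$. Weyl's law for smooth coefficients says that the counting function of $\tilde H$ is asymptotic to $\nu^{n/2}\int W(\tilde X)$. This is uniform in $\theta$, by bracketing. So $A_r\to\int W(\tilde X)$, and therefore $A_0=\int W(\tilde X)+O(E)$.

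Expand $W(X)$ about $\tilde X$. The quadratic remainder has integral $O(E)$ by lemma 1.3.2(i). So does the linear term, by lemma 1.3.2(iii) with $\psi$ an entry of $(\nabla W)(\tilde X)$. Thus $A_0=\int W(X)+O(E)$. For general $f$, apply (1.14) with $r=0$ to $f-I(f)f_0$. □

## 1.5 A SECOND-ORDER COMPARISON OF EIGENVALUES

Corrected eigenfunctions of $\tilde H$ solve the equation for $H$ with a total error of order $E^{1/2}$. The next theorem shows that this first-order error cancels in traces.

**Theorem 1.5.1** *In case (P) or (I), let $f$ be smooth on $[0,\infty)$ and vanish on $[\kappa+1,\infty)$. Then, for every $\theta$,*
$$|\operatorname{Tr}f(H)-\operatorname{Tr}f(\tilde H)|\le CE\,\|f''\|_\infty .$$

PROOF: Let $\|f''\|_\infty\le1$. Write $\mathcal A=-\operatorname{div}a\nabla+q$, and let $\|\cdot\|_{1}$, $\|\cdot\|_{-1}$ be the norms of $H^1_\theta$ and its dual. The index $k$ runs over those eigenvalues with $\nu_k\le\Lambda$, and $\nu$ is the diagonal matrix of these $\nu_k$.

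*Step 1. Trial functions.* Define
$$w_k=u_k+\phi\cdot\nabla u_k,\qquad R_k=(\mathcal A-\nu_km)w_k,\qquad S_k=mw_k-\tilde mu_k .$$
Then $\nabla w_k=G\nabla u_k+(\nabla^2u_k)\phi$ and $S_k=(m-\tilde m)u_k+m\phi\cdot\nabla u_k$. The equation for $u_k$ gives
$$\begin{aligned}R_k={}&-\operatorname{div}(aG-\tilde a)\cdot\nabla u_k-(aG-\tilde a):\nabla^2u_k-\operatorname{div}\bigl(a(\nabla^2u_k)\phi\bigr)\\&+\bigl(q-\tilde q-\nu_k(m-\tilde m)\bigr)u_k+(q-\nu_km)\,\phi\cdot\nabla u_k .\end{aligned}$$
A partition of unity shows that $\|F\psi\|_{-1}^2\le C\sum_z\|F\|^2_{H^{-1}(U_z)}\|\psi\|^2_{C^1(U_z)}$. Lemmas 1.3.2 and 1.4.1(i) therefore yield
$$\sum_k\bigl(\|R_k\|_{-1}^2+\|S_k\|_{-1}^2+\|w_k-u_k\|^2\bigr)\le CE. \tag{1.15}$$

Let $J\xi=\sum\xi_kw_k$. By (1.7), the integral of $|G|^2+|\phi|^2$ over any unit cube is bounded. So lemma 1.4.1(i) gives $\|J\xi\|_1\le C|\xi|$. Let $J^*$ be the adjoint with respect to $L^2(m)$, and put $\beta=J^*J-I$. The entries of $\beta$ are $\int S_k\bar w_l+\int\tilde mu_k(\bar w_l-\bar u_l)$. Hence (1.15), the bound on $J$ and Bessel's inequality give $\|\beta\|_{HS}^2\le CE$.

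Let $(\sigma_i,\varphi_i)$ be orthonormal eigenpairs of $H$, and put $c_{ik}=(J^*\varphi_i)_k$. The pairing of $\varphi_i$ with $R_k$ is $(\sigma_i-\nu_k)c_{ik}$, so
$$\sum_{i,k}|c_{ik}|^2\,\frac{(\sigma_i-\nu_k)^2}{1+\sigma_i}\le CE. \tag{1.16}$$

*Step 2. Approximate completeness.* Put $z_i=\varphi_i-JJ^*\varphi_i$. We claim that
$$\sum_{\sigma_i\le\kappa+1}\|z_i\|_1^2\le CE. \tag{1.17}$$
For $z\in H^1_\theta$, let $Sz=(\int z\bar S_k)_k$. Expansion in the eigenfunctions of $\tilde H$ gives
$$\|z\|^2\le C_0\bigl(|J^*z|^2+|Sz|^2+\Lambda^{-1}\|z\|_1^2\bigr).$$
For $0\le\sigma\le\kappa+1$, ellipticity gives $\|z\|_1^2\le C_0(\|(\mathcal A-\sigma m)z\|_{-1}^2+\|z\|^2)$. Here $C_0$ depends only on $\kappa$. Now fix $\Lambda=\max(\kappa+1,2C_0^2)$. Then
$$\|z_i\|_1^2\le C\bigl(\|(\mathcal A-\sigma_im)z_i\|_{-1}^2+|J^*z_i|^2+|Sz_i|^2\bigr).$$

Sum over $\sigma_i\le\kappa+1$. The first term contributes $O(E)$ by (1.15), (1.16) and the bound on $J$, since
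$$(\mathcal A-\sigma_im)z_i=-\sum_kc_{ik}\bigl[R_k+(\nu_k-\sigma_i)mw_k\bigr].$$
So does the second, since $J^*z_i=-\beta J^*\varphi_i$. For the third, $S$ has squared Hilbert–Schmidt norm $O(E)$ on $H^1_\theta$, and $I-JJ^*$ is bounded from the span of these $\varphi_i$ into $H^1_\theta$. This proves (1.17).

*Step 3. Expansion of the trace.* For $\sigma\ge0$ and $0\le t\le\Lambda$, both $|f(\sigma)-f(t)-f'(t)(\sigma-t)|$ and $|f(\sigma)-f(t)|^2$ are at most $C(\sigma-t)^2/(1+\sigma)$. So (1.16) implies that $\|f(H)J-Jf(\nu)\|^2_{HS}\le CE$ and
$$\operatorname{Tr}f(H)JJ^*-\operatorname{Tr}f(\nu)(I+\beta)=\sum_kf'(\nu_k)\langle R_k,w_k\rangle+O(E).$$
Next, $JJ^*-I=J\beta J^*-(JJ^*-I)^2$. Using (1.17) and the two Hilbert–Schmidt bounds,
$$\begin{aligned}\operatorname{Tr}f(H)(JJ^*-I)&=\operatorname{Tr}f(H)J\beta J^*+O(E)\\&=\operatorname{Tr}f(\nu)\beta(I+\beta)+O(E)=\operatorname{Tr}f(\nu)\beta+O(E).\end{aligned}$$
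Subtracting, we obtain
$$\operatorname{Tr}f(H)-\operatorname{Tr}f(\tilde H)=\sum_kf'(\nu_k)\langle R_k,w_k\rangle+O(E). \tag{1.18}$$

*Step 4. The linear term.* Define the periodic functions
$$M_{\alpha\beta}=\operatorname{Re}\sum f'(\nu_k)\partial_\alpha u_k\partial_\beta\bar u_k,\quad\rho_0=\sum f'(\nu_k)|u_k|^2,\quad\rho_1=\sum\nu_kf'(\nu_k)|u_k|^2 .$$
Lemma 1.4.1(ii) applies to each of them. Expand $\langle R_k,w_k\rangle$ and subtract the identity $\int\tilde a\nabla u_k\cdot\nabla\bar u_k+(\tilde q-\nu_k\tilde m)|u_k|^2=0$. Apart from terms bounded by $C\|\phi\|^2$, the sum in (1.18) becomes
$$\begin{aligned}&\int(G^TaG-\tilde a):M+2\operatorname{Re}\sum_kf'(\nu_k)\int aG\nabla u_k\cdot(\nabla^2\bar u_k)\phi\\&\qquad+\int(q-\tilde q)\rho_0-\int(m-\tilde m)\rho_1+\int\phi\cdot(q\nabla\rho_0-m\nabla\rho_1).\end{aligned}$$
The last three integrals are $O(E)$ by lemma 1.3.2. For the first two, observe that
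$$\int|\phi||G||\nabla M|\le C\sum_Q\|\phi\|_{L^2(Q)}\|\nabla M\|_{L^\infty(Q)}\le CE. \tag{1.19}$$
The second term is controlled by (1.19), because
$$2\operatorname{Re}\sum_kf'(\nu_k)\,\partial_\alpha u_k\,\partial_\beta\partial_\gamma\bar u_k=\partial_\beta M_{\alpha\gamma}+\partial_\gamma M_{\alpha\beta}-\partial_\alpha M_{\beta\gamma}.$$
For the first, test $\operatorname{div}(aGe_\beta)=0$ with $M_{\alpha\beta}\phi^\alpha\in H^1_0(Q)$ on each unit cube. This shows that $\int G^TaG:M$ and $\int aG:M$ differ by a term controlled by (1.19). Finally, $\int(aG-\tilde a):M=O(E)$ by lemma 1.3.2(iii). □

## 1.6 MORSE INDICES AND SUMS OF CRITICAL VALUES

We return to the original variables. For $\gamma=0,1,2$, define
$$r_\gamma(\mu)=\mu^{-\gamma-n/2}\sum_{\lambda_k<\mu}(\mu-\lambda_k)^\gamma .$$
Thus $r_0$ is the normalized Morse index of $\mathcal G(\cdot;\mu)$ at $0$. Also $-r_2/4$ is the normalized sum of its critical values, each counted with the multiplicity of the eigenvalue.

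**Theorem 1.6.1** *Assume $n\ge1$, $\Omega$ is a bounded Lipschitz domain and (H1)–(H3) hold. Let $V$ be defined by (1.8). Then $\operatorname{Var}V\le C$ and*

*(i) $\displaystyle\int_1^\infty\bigl|(1+\tfrac n2)r_1(\mu)-V(\mu)\bigr|\,\frac{d\mu}\mu\le C$,*

*(ii) $\displaystyle\int_1^\infty|r_0(\mu)-V(\mu)|^2\,\frac{d\mu}\mu\le C$,*

*(iii) the functions $r_2(\mu)$ and $t^{n/2}\sum_ke^{-t\lambda_k}$ have total variation at most $C$ on $(0,\infty)$.*

*The constant $C$ depends only on $\Omega$ and $\kappa$.*

PROOF: The bound on $\operatorname{Var}V$ is theorem 1.3.1(ii).

(i) By (H3), $\mathcal N(\mu,-t)\ge\mathcal N(\mu-\kappa t,0)$ for $t\ge0$. Since $\mathcal N(\cdot,0)$ is monotone, lemma 1.2.1 gives
$$4^{-j}\int_{4^{j-2}}^{4^j}\bigl|N(\mu)+\omega|\Omega'|\mu^{n/2}-\mathcal N(\mu,0)\bigr|\,d\mu\le C2^{jn-j/2}.$$
In case (P), $\langle\operatorname{Tr}f(H)\rangle_\theta=\int f(4^{-j}\mu)\,d\mathcal N(\mu,0)$. Combine theorems 1.4.2 and 1.5.1, average over $\tau$, and use (1.9). For smooth $f$ supported in $[1/16,1]$, this gives
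$$\Bigl|2^{-jn}\sum_kf(4^{-j}\lambda_k)-V_jI(f)\Bigr|\le C(\bar\varepsilon_j+2^{-j/2})\|f''\|_\infty. \tag{1.20}$$

Now let $f$ be smooth on $[0,\infty)$ and vanish on $[1,\infty)$. Choose a smooth $\zeta$ supported in $[1/16,1]$ with $\sum_{i\in\mathbb Z}\zeta(4^{-i}\mu)=1$ for $\mu>0$. For $1\le i\le j+1$, apply (1.20) at level $i$ to $f(4^{i-j}t)\zeta(t)$. The pieces with $i\le0$ contribute $O(2^{-jn})\|f''\|_\infty$. Hence the left side of (1.20) is at most $\epsilon_j'\|f''\|_\infty$, where
$$\epsilon_j'=C2^{-jn}+C\sum_{i=1}^{j+1}2^{(i-j)n}\bigl(\bar\varepsilon_i+2^{-i/2}+|V_i-V_j|\bigr).$$
By (1.10) and theorem 1.3.1, $\sum\epsilon_j'\le C$.

Put $y_j(t)=t^{1+n/2}\bigl[r_1(4^jt)-V_j/(1+\frac n2)\bigr]$. Take $f(s)=\int_0^1\psi(t)(t-s)_+dt$ with $\psi\in C_c^\infty(0,1)$. Then $f''=\psi$, and the left side of (1.20) is $|\int\psi y_j|$. Therefore
$$\int_0^1|y_j|\,dt\le\epsilon_j'. \tag{1.21}$$
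Restricting to $[1/4,1]$ and summing over $j$ gives (i).

(ii) One has $y_j'(t)=2^{-jn}N(4^jt)-V_jt^{n/2}$ almost everywhere. So there is a constant $A=A(\Omega,\kappa)$ such that, on $[1/32,1]$, $|y_j'|\le A/32$ and $y_j'+At$ is nondecreasing.

Let $t\in[1/16,1/4]$ and $s>0$. If $y_j'(t)>s$, then $y_j(t+s/A)-y_j(t)\ge s^2/(2A)$. If $y_j'(t)<-s$, the same holds with $t-s/A$. Consequently
$$\bigl|\{t\in[\tfrac1{16},\tfrac14]:|y_j'|>s\}\bigr|\le3\,\bigl|\{t\in[0,1]:|y_j|\ge s^2/(4A)\}\bigr|.$$
Multiply by $2s$ and integrate. By (1.21), $\int_{1/16}^{1/4}|y_j'|^2\le12A\epsilon_j'$. Summing over $j$ and using $\sum|V_{j+1}-V_j|^2\le C$ gives (ii).

(iii) Use $s=\log\mu$ as the variable. Since $\lambda_1\ge1/C$, part (i) shows that $r_1$ is the sum of an integrable function and a function of bounded variation on $\mathbb R$. Also $r_2$ is the convolution of $r_1$ with $2e^{-(2+n/2)s}1_{s>0}$. This kernel is both integrable and of bounded variation, so $\operatorname{Var}r_2\le C$. The last assertion follows from
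$$t^{n/2}\sum_ke^{-t\lambda_k}=\tfrac12\int_0^\infty e^{-x}x^{2+n/2}\,r_2(x/t)\,dx.\qquad\square$$

None of the following statements is a consequence of Weyl's law alone.

**Corollary 1.6.2** *Under the assumptions of the theorem,*

*(i) $\sum_k(\lambda_{k+1}/\lambda_k-1)^3\le C$,*

*(ii) there is no $A>0$ for which $\lambda_k=Ak^{2/n}\bigl(1+\frac{\sin\log k}{\log k}\bigr)$ for all large $k$, and*

*(iii) if $n=2$ and $a=I$, then $\displaystyle\int_1^\infty\Bigl|\frac{N(\mu)}\mu-\frac1{4\pi}\int_\Omega b\,\Bigr|^2\frac{d\mu}\mu\le C$.*

PROOF: (i) By the minimax principle, $C^{-1}\le\lambda_kk^{-2/n}\le C$. So we may discard the boundedly many terms with $\lambda_k<1$. Each remaining gap $(\lambda_k,\lambda_{k+1})$ contains an interval of logarithmic length $h\ge(\lambda_{k+1}/\lambda_k-1)/C$ on which $V$ is constant. There $r_0=k\mu^{-n/2}$, so this interval contributes at least $h^3/C$ to the integral in theorem 1.6.1(ii).

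(ii) With $s=\log\mu$, such a spectrum would give $r_0=A_1+A_2s^{-1}\sin(ns/2-s_0)+O(s^{-2})$ with $A_2\ne0$. Now $r_2$ is the convolution of $r_0$ with $2(1-e^{-s})e^{-(1+n/2)s}1_{s>0}$, whose Fourier transform has no zeros. So $r_2$ would have an expansion of the same form, and hence infinite variation.

(iii) In this case $W$ is linear in $b$, so $V_j=\frac1{4\pi}\int_\Omega b+O(2^{-j})$. □

## 1.7 INDEFINITE WEIGHTS

We now drop (H3). For such weights we do not prove that $r_2$ has bounded variation. The Morse index, however, still follows $V$.

**Theorem 1.7.1** *Assume $n\ge2$, $\Omega$ is a bounded Lipschitz domain and (H1)–(H2) hold. Then*
$$\operatorname{Var}V+\sum_{j\ge1}\ \sup_{4^{j-1}\le\mu<4^j}\bigl|\mu^{-n/2}N(\mu)-V_j\bigr|^4\le C .$$

PROOF: Again the bound on $\operatorname{Var}V$ is theorem 1.3.1(ii). Fix $j$, $\tau$ and $\mu\in[4^{j-1},4^j)$. Use the dilated variables in case (I), with $s=4^{-j}\mu$. Put $\epsilon=\varepsilon_j(\tau)+L^{-2}$. We shall prove that
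$$\Bigl|N(\mu)+\omega|\Omega'|\mu^{n/2}-s^{n/2}\int W(X)\Bigr|\le CL^n\epsilon^{1/4}. \tag{1.22}$$
The theorem follows on averaging over $\tau$, by (1.9), (1.10) and Jensen's inequality. The left side of (1.22) is always $O(L^n)$, so we may assume that $\epsilon$ is small.

For $|t|\le1$, let $\Pi_t$ be the spectral projection of $\tilde H$ for $(-\infty,\kappa+t)$. We estimate its rank by the usual method of coherent states; compare Frank, 2022. Put $\varrho=\epsilon^{-1/4}\in[1,L]$. Fix a real smooth $\chi$ supported in $|x|<1/2$ with $\int\chi^2=1$. Let $\chi_y=\varrho^{-n/2}\chi((\cdot-y)/\varrho)$, and let $\psi_{y,\xi}$ be the extension of $\chi_ye^{i\xi\cdot x}$ to an element of $H^1_\theta$. By Plancherel's theorem,
$$\operatorname{Tr}\Pi_t=(2\pi)^{-n}\iint\|\Pi_t\psi_{y,\xi}\|^2\,d\xi\,dy .$$
Define $h(y,\xi)=\tilde a(y)\xi\cdot\xi-s\tilde b(y)-t$ and
$$\delta(y)^2=\varrho^{-2}+\varrho^{-n}\int_{|x-y|<\varrho/2}\bigl(|\tilde X(x)-\tilde X(y)|^2+|\nabla\tilde X(x)|^2\bigr)dx .$$
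Then $\delta\le C$ and $\int\delta^2\le L^n\varrho^{-2}+C\varrho^2E$. Hence $\int\delta\le CL^n\epsilon^{1/4}$.

Choose $C_1$ so that $h\ge1$ for $|\xi|>C_1$. When $|\xi|\le C_1$, direct differentiation gives $\|(\tilde H-\kappa-t-h)\psi_{y,\xi}\|\le C\delta(y)$. By the spectral theorem,
$$\bigl|\,\|\Pi_t\psi_{y,\xi}\|^2-1_{h<0}\bigr|\le\min(1,C\delta^2/h^2).$$
Since $n\ge2$, the image under $h(y,\cdot)$ of Lebesgue measure on $|\xi|\le C_1$ has bounded density. So the integral of the right side in $\xi$ is at most $C\delta(y)$.

Let $H_y$ be $\tilde H$ with its coefficients frozen at $y$. By Plancherel's theorem, the region $|\xi|>C_1$ contributes at most
$$C\sum_{\nu_k<\kappa+t}\|(H_y-\nu_k)(\chi_yu_k)\|^2\le C\delta(y)^2 .$$
Here we used lemma 1.4.1(i) and $(H_y-\nu_k)(\chi_yu_k)=[H_y,\chi_y]u_k+\chi_y(H_y-\tilde H)u_k$. Therefore
$$\operatorname{Tr}\Pi_t=\int W(\tilde a,s\tilde b+t)+O(L^n\epsilon^{1/4})=s^{n/2}\int W(X)+O\bigl(L^n(\epsilon^{1/4}+|t|)\bigr),$$
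as $W$ is Lipschitz.

For $|t|\le1/2$, enclose the indicator of $[0,\kappa+t)$ between two smooth steps of width $\epsilon^{1/4}$. Theorem 1.5.1 applies to each of them, with error $CE\epsilon^{-1/2}\le CL^n\epsilon^{1/2}$. So the last formula also holds for the number of eigenvalues of $H$ below $\kappa+t$. The mean of this number over $\theta$ is $\mathcal N(\mu,4^jt)$. Take $t=0$ and $t=-C4^{-j}\mu^{1/2}$. Since $L^{-1/2}\le\epsilon^{1/4}$, lemma 1.2.1 gives (1.22). □

The same theorem, applied to $-b$, describes the negative eigenvalues. Write $V_j^-$ for the constants (1.8) of that problem.

## 1.8 COEFFICIENTS WITH A PRESCRIBED REMAINDER

It remains to show that bounded variation cannot be replaced by any stronger property of $V$. We use two inclusions which are invisible at large scales but change Weyl's constant in opposite directions.

**Lemma 1.8.1** *Let $n\ge2$. There are smooth, positive definite matrix fields $a^+$ and $a^-$, equal to $I$ outside a compact subset of $Y$, such that*

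*(i) for each $p\in\mathbb R^n$, the equation $\operatorname{div}(a^\pm\nabla u)=0$ has a smooth solution equal to $p\cdot x$ outside that set, and*

*(ii) the numbers $\delta_\pm=\int_Y(\det a^\pm)^{-1/2}-1$ satisfy $\delta_-<0<\delta_+$.*

PROOF: Put the origin at the center of $Y$ and let $r=|x|$. Let $g,h$ be smooth functions of $r$ with positive derivatives, both equal to $r$ outside $[1/8,1/4]$. Take the matrix field whose radial and tangential eigenvalues are
$$\alpha=\frac{h^{n-1}}{r^{n-1}g'},\qquad\beta=\frac{h^{n-2}h'}{r^{n-3}g}.$$
Then $(r^{n-1}\alpha g')'=(n-1)r^{n-3}\beta g$, so $g(r)\,p\cdot x/r$ is a solution.

Let $g_k=r+k^{-1}\zeta(r)\sin kr$, where $\zeta\not\equiv0$ is smooth and supported in $[1/8,1/4]$, with $0\le\zeta\le\frac12$. As $k\to\infty$,
$$(\det a)^{-1/2}=\begin{cases}(1+\zeta\cos kr)^{1/2}+o(1)&\text{if }(g,h)=(g_k,r),\\(1+\zeta\cos kr)^{-(n-1)/2}+o(1)&\text{if }(g,h)=(r,g_k).\end{cases}$$
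Strict concavity of the first power and strict convexity of the second give (ii) for large $k$. □

**Theorem 1.8.2** *Assume $n\ge2$ and $\Omega$ is a bounded Lipschitz domain. Let $(v_j)$ be a sequence of bounded variation with a positive limit.*

*(i) There is an $a$ obeying (H1) for some $\kappa$ such that, with $b=1$ and $c=0$, one has $\sum|V_j-v_j|<\infty$.*

*(ii) If $(v_j^-)$ is a second such sequence, then $a$ and a weight with $|b|=1$ may be chosen so that $\sum\bigl(|V_j-v_j|+|V_j^--v_j^-|\bigr)<\infty$.*

PROOF: (i) Multiplying $a$ on $\Omega$ by a constant $\gamma>0$ changes $V_j$ to $\gamma^{-n/2}V_j+O(2^{-j})$. So, given a large $j_0$, we may rescale the sequence to have $v_{j_0}=\omega|\Omega|$.

For $i\ge j_0$, successively choose $\delta_i\in\{\delta_+,\delta_-\}$ and a nonnegative integer multiple $t_i$ of $2^{-in}$ so that
$$\Bigl|\omega|\Omega|+\omega\sum_{j_0\le i<j}t_i\delta_i-v_j\Bigr|\le C2^{-jn}\qquad\text{for }j>j_0 .$$
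Then $t_i\le C(|v_{i+1}-v_i|+2^{-in})$. For $j_0$ large, $\sum t_i$ is less than the volume of a fixed dyadic cube in $\Omega$. Working in order of decreasing size, choose disjoint dyadic subcubes of it, with $2^{in}t_i$ of them having side $2^{-i}$. On each, let $a$ be a rescaled copy of the field corresponding to $\delta_i$. Put $a=I$ elsewhere.

Let $a^{(j)}$ be the field in which only the inclusions with $i<j$ are retained. We claim that
$$\int_\Omega|a_{Q_j(x)}-a^{(j)}(x)|\,dx\le C\sum_it_i2^{-|i-j|}. \tag{1.23}$$
The right side is summable in $j$, and $\int_\Omega W(a^{(j)},1)=v_j+O(2^{-jn})$ for $j>j_0$. So (1.23) implies (i).

Write $Q=Q_j(x)$. The set of $x$ for which $Q$ meets the boundary of an inclusion with $i<j$ has measure at most $C\sum_{i<j}t_i2^{i-j}$. If $Q$ lies inside such an inclusion, then $|a_Q-a(x)|\le C2^{i-j}$ by smoothness.

In the remaining case $a^{(j)}=I$ on $Q$. Let $B$ be the part of $Q$ covered by inclusions which meet $\partial Q$. Let $u$ be the solution of lemma 1.8.1 on each inclusion interior to $Q$, and $p\cdot x$ elsewhere. Let $F=a\nabla u$ on these inclusions and $F=p$ elsewhere. Then $F$ is divergence free and has mean $p$ on $Q$. Both $\int_Qa\nabla u\cdot\nabla u$ and $\int_Qa^{-1}F\cdot F$ equal $|p|^2(|Q|+O(|B|))$.

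Using $u-p\cdot x$ in (1.6) bounds $a_Q$ from above. The inequality $a\xi\cdot\xi\ge2F\cdot\xi-a^{-1}F\cdot F$ bounds it from below. Hence $|a_Q-I|\le C|B|/|Q|$. An inclusion with $i\ge j$ meets $\partial Q_j(x)$ for a set of $x$ of measure at most $C2^{j-i}|Q|$. Integrating in $x$ proves (1.23).

(ii) Cut $\Omega$ by a hyperplane. Take $b=1$ on one part and $b=-1$ on the other, and carry out the construction in each part. The cubes meeting the hyperplane contribute $O(2^{-j})$. □

Together, theorems 1.6.1 and 1.8.2 give the characterization announced in the introduction.

**Corollary 1.8.3** *Assume $n\ge2$ and $\Omega$ is a bounded Lipschitz domain. For a real measurable function $w$ on $[1,\infty)$, the following are equivalent:*

*(i) there are coefficients obeying (H1)–(H3), for some $\kappa$, with $\mu^{-n/2}N(\mu)-w(\mu)\in L^2(d\mu/\mu)$,*

*(ii) $w$ differs by an element of $L^2(d\mu/\mu)$ from a function $v$ of bounded variation with a positive limit.*

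PROOF: If (i) holds, take $v=V$ and use theorem 1.6.1, noting that $V\ge1/C$ by (1.7) and (H3). If (ii) holds, apply theorem 1.8.2 with $v_j=v(4^j)$. Then $V-v$ is bounded and lies in $L^1(d\mu/\mu)$. Theorem 1.6.1(ii) now gives (i). □

This describes the spectra up to the stated error. We make no claim about prescribing individual eigenvalues exactly, nor that the exponents 2 and 4 in theorems 1.6.1 and 1.7.1 are the best possible.
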